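\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks
\begin{document}

\title{The Price of Encryption in Blind Over-the-Air Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over a line-of-sight channel, $N$ devices can average their unencrypted updates with mean squared error $O(1/N)$ in one channel use and without channel state information. We determine how much of this gain survives encryption. Consider $L=O(N/\kappa)$ channel uses spread over $B$ fading blocks with Rician factor $\kappa\ge1$, and suppose that the transmitted symbols reveal at most $b$ nats beyond the sum to an efficient observer. We prove that every protocol has error $\Omega\big(1/(B\kappa(\kappa L+b))\big)$. The bound allows any cryptosystem, arbitrary pre-shared keys, full interaction, unlimited power, and a decoder that holds every key. It is tight up to a constant when $B\kappa$ is bounded, and in that case encrypted superposition is no better than polling one device per channel use. For large $B\kappa$ and $L\ge N^\epsilon$, we match the bound up to a factor $N^\epsilon$ with a new analog encryption scheme, assuming the hardness of learning with errors and of sparse parity with noise. Encryption therefore multiplies the optimal error by about $N/(\kappa L)$. As a consequence, encrypted zero-order federated learning with a fixed uplink budget has no linear speedup in the number of devices.
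\end{abstract}

\section{Introduction}

In zero-order (ZO) federated learning (FL), each device reports one or two scalars per round, and over-the-air (OTA) computation adds the reports in the channel \cite{mhanna,ayli}. With a line-of-sight (LoS) component, this can be done \emph{blindly}, that is, without channel state information (CSI). Each device divides its scalar by its mean gain, and the fading averages out. The cost is one channel use, however many devices take part. The scalars, however, are sent in the clear.

Ayli, Harris, Fahs, and Assaad \cite{ayli} asked whether blind aggregation can be combined with homomorphic encryption (HE), and proposed a protocol based on xMK-CKKS \cite{mkckks}. Their decryption identity omits a term created by modular reduction (Section~\ref{sec:gap}). This leaves open a question that goes beyond any one cryptosystem: how accurately can \emph{any} encrypted protocol average over an unknown channel?

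We answer this question. With $L=O(N/\kappa)$ channel uses, $B$ fading blocks, Rician factor $\kappa\ge1$, and leakage $b\in[0,N]$, the optimal mean squared error is
\begin{equation}\label{eq:law}
\frac{1}{B\kappa\,(\kappa L+b)},
\end{equation}
in the sense made precise by Theorems~\ref{thm:conv} and~\ref{thm:ach}. Unencrypted transmission is the case $b=N$, and encryption is the case $b=0$.

Our contributions are the following.
\begin{itemize}
\item We prove the lower bound in \eqref{eq:law} for all interactive protocols, including those that are only computationally secure. The proof gives an explicit attack: if a protocol is more accurate, then its inputs are linearly correlated with its transmitted symbols.
\item In the model of \cite{ayli}, where $B=1$ and $\kappa$ is fixed, we show that the optimal encrypted error is $\Theta(1/L)$. Recovering the unencrypted accuracy takes $\Omega(N)$ channel uses, as many as one pilot per device.
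\item We construct an encryption scheme that nearly attains \eqref{eq:law} for every $\kappa\ge1$ and $B$. In a single block, it reaches error $1/N$ with $N^\epsilon$ channel uses when the relative gain uncertainty is $N^{-1/4}$. The exponent $1/4$ is optimal as $\epsilon\to0$.
\item We deduce a lower bound for $K$ rounds of encrypted FL that does not improve with $N$.
\end{itemize}

Section~II discusses earlier work, and Section~III defines the model. Section~IV describes the new protocol, Section~V states the bounds, and Section~VI concludes. The longer proofs are in the appendices.

\section{Related Work}

AirHE \cite{airhe} superposes the digits of lattice ciphertexts and needs pre-equalization. The protocol of \cite{ayli}, which is the closest work, aims to remove this need. Another line of work protects OTA computation by jamming \cite{frey} or by artificial noise that cancels at the receiver \cite{massny,nordlund}; this cancellation also uses CSI. Noncoherent aggregation without a secrecy constraint is treated in \cite{dahl}. These papers analyze particular families of schemes. We know of no earlier lower bound that covers all encrypted OTA protocols. The loss of degrees of freedom under finite-precision CSI \cite{jafar} is similar in spirit, but concerns message rates at high power. Table~\ref{tab:law} lists three cases of our result.

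\begin{table}[!ht]
\centering
\caption{Order of the optimal error for $L\le cN/(1+\kappa)$. In the last two rows, tightness uses Assumption~1 and $L\ge N^\epsilon$.}
\label{tab:law}
\footnotesize
\begin{tabular}{@{}lccc@{}}
\toprule
Channel & Unencrypted & Encrypted & Gap\\
\midrule
One block, fixed $\kappa>0$ & $1/N$ & $1/L$ & $O(1)$\\
One block, any $\kappa\ge1$ & $1/(\kappa N)$ & $1/(\kappa^2L)$ & $N^\epsilon$\\
Fast fading, $\kappa=1$ & $1/(LN)$ & $1/L^2$ & $N^\epsilon$\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{Why Existing Converses Do Not Apply}
Like \cite{bho,bo}, we bound a Fisher information and then use a van Trees argument \cite{gill}. Those works bound the Fisher information by the number of bits, or the mutual information, in separately received messages. Neither quantity suffices here. One unencrypted use of the shared channel already carries Fisher information of order $N$. Moreover, computational security does not limit mutual information, and our decoder holds the keys. The proof must therefore use the fading and an efficient attack together.

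\section{System Model}

Devices are indexed by $i,j\in\{1,\dots,N\}$ and channel uses by $l\in\{1,\dots,L\}$. The constants $c,C>0$ are universal and may change from line to line. Information is measured in nats.

\subsection{Blind Aggregation over Fading Channels}

Device $i$ holds $x_i\in\{-1,1\}$, and the target is $\bar x=\frac1N\sum_ix_i$. A lower bound for these inputs also holds for inputs in $[-1,1]$. The channel uses are divided into $B$ fixed blocks, and use $l$ lies in block $\beta(l)$. The server receives
\begin{equation}\label{eq:channel}
y_l=\sum_{i=1}^Nh_{i,\beta(l)}\,u_{i,l}+w_l .
\end{equation}
The gains $h_{i,\beta}\sim\mathcal N(\mu_i,\sigma_i^2)$, with $\sigma_i>0$, and the noises $w_l\sim\mathcal N(0,1)$ are independent. Only their laws are known. The Rician factor is $\kappa=\max_i\mu_i^2/\sigma_i^2$. The case $B=1$ is the Gaussian model used in \cite{ayli}, and $B=L$ is fast fading. The model also describes imperfect CSI, with $\mu_i$ an estimate of the gain and $\sigma_i^2$ its error variance.

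A random variable $\omega$, independent of the inputs, gains, and noises, collects all keys and coins of all parties. A \emph{protocol} consists of arbitrary measurable maps
\[
u_{i,l}=u_{i,l}(x_i,\omega,y_1,\dots,y_{l-1}),\qquad \hat x=\hat x(\omega,y).
\]
Thus the setup and the downlink are free, and there is no power limit. Uplink pilots are allowed and count toward $L$. The error of the protocol is
\[
D=\max_x\E\big[(\hat x-\bar x)^2\mid x\big].
\]

\subsection{Privacy}

Encryption should protect a device even from an observer who can separate the transmissions. This is the role given to the cryptographic layer in \cite[Sec.~IV-F]{ayli}. Let $U=(u_{i,l})$.

\begin{definition}
A protocol is \emph{$(b,\delta)$-private} if there is a randomized map from $x$ to simulated arrays $U'$ such that
\begin{enumerate}
\item $I(x;U'\mid\bar x)\le b$ for every distribution of $x$;
\item for each $x$, no efficient test that is given $x$ distinguishes $U$ from $U'$ with advantage greater than $\delta$.
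\end{enumerate}
It is \emph{encrypted} if this holds with $b=0$ and every efficient test has advantage $N^{-\omega(1)}$.
\end{definition}

Efficient tests are circuits of size polynomial in $N$; for this purpose, symbols and channel parameters are rationals of polynomial length. If all tests are allowed, the symbols may be arbitrary reals. The definition is deliberately weak. The observer corrupts nobody, holds no key, and may learn the exact sum. A lower bound under it therefore applies to single-key HE, multi-key HE, and secure aggregation by masking \cite{bonawitz}.

\subsection{Why Reusing the Channel Realization Is Not Enough}
\label{sec:gap}

In \cite{ayli}, device $i$ sends the key $-s_ia+e_i$ reduced modulo $q$. As an integer polynomial, this is $-s_ia+e_i+qt_i$ for some integer polynomial $t_i$. Apart from noise, the server receives
\[
-\Big(\sum_ih_is_i\Big)a+\sum_ih_ie_i+q\sum_ih_it_i .
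\]
The last term is missing from \cite[Eqs.~(8)--(9)]{ayli}. It would vanish modulo $q$ for integer gains. For Gaussian gains, each nonzero coefficient of this term is Gaussian with standard deviation at least $q\min_i\sigma_i$. The term is present even when all phases see the same gains. For fixed $\kappa$, Theorem~\ref{thm:conv} shows that no encrypted repair with $o(N)$ channel uses can have error $O(1/N)$.

\section{Proposed Protocol}
\label{sec:protocol}

When $B\kappa$ is bounded, polling with one-time pads is already order-optimal. This section treats large $B\kappa$.

Two simple approaches fall short. Ciphertext digits can be added exactly, but only for about $\kappa$ simultaneous senders. Additive masks allow any number of senders, but fading turns the mask energy into error, and a mask that hides a bit statistically is very large. We use a heavy-tailed mask of small energy. Its rare large values are sent under HE. Its other values are hidden in a secret linear functional of a pseudorandom vector. Hiding moment-matched laws in a secret direction is an idea from hardness results in learning \cite{dks,clwe}, and digitwise superposition of ciphertexts is used in \cite{airhe}.

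\smallskip
\noindent\textbf{Assumption~1.} The following hold against circuits of size polynomial in the security parameter $n$.
\begin{enumerate}
\item \emph{Sparse parity with noise.} There is an even $k=k(n)\ge2$ with $k=o(\log n)$ such that the following is true. Let $S\subset\{1,\dots,n\}$ be a random $k$-set containing $n$, and write $|V_S|=\sum_{l\in S}V_l$. Polynomially many samples $V\in\{0,1\}^n$ with mass function $2^{-n}(1+\frac12(-1)^{|V_S|})$ are indistinguishable from uniform.
\item \emph{Additive HE.} For each polynomial bound there is a chosen-plaintext secure scheme with ciphertexts in $\mathbb Z_q^{n+1}$, $q=\mathrm{poly}(n)$. Except with negligible probability, a sum of ciphertexts decrypts to the sum of the plaintexts, provided that their number and size obey the bound.
\end{enumerate}
The first item is the usual sparse parity problem with noise rate $1/4$ and label $V_n$. Known algorithms take time $n^{\Omega(k)}$; see \cite{valiant}. The second is provided by Regev's scheme under learning with errors \cite{regev}. The lower bound uses neither.

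\subsection{Parameters}

Assume that $\mu_i^2/\sigma_i^2=\kappa$ for all $i$ and that the blocks have equal length. Fix $\epsilon>0$ and put
\begin{gather*}
n=\lceil N^{\epsilon/4}\rceil,\quad Z=3\cdot6^k,\quad\alpha=2^{-k}/Z,\\
T=\lceil4\alpha^{-1}\ln N\rceil,\quad \ell=T(n+1)(1+\lceil\log_2q\rceil),\\
B'=\min(B,\lfloor L/\ell\rfloor),\quad\kappa'=B'\kappa,\quad J=\lfloor L/(B'\ell)\rfloor .
\end{gather*}
Let $\Lambda$ be the least power of two that is at least $\lceil N/J\rceil\ln^2N/\kappa'$.

List the channel uses by cycling through the blocks, and cut the list into \emph{slots} of $B'$ uses. In a slot, each device repeats one symbol, scaled by $1/\mu_i$, and the receiver averages. The effective gains are then $\mathcal N(1,1/\kappa')$ and independent across devices. A large common amplitude makes the receiver noise as small as we wish. Divide the devices into $J$ groups of size at most $\lceil N/J\rceil$, and give each group $\ell$ slots.

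\subsection{Mask Construction}

For a polynomial, $\|\cdot\|_1$ denotes the sum of the absolute values of its coefficients.

\begin{lemma}[Multiscale identity]\label{lem:poly}
There are rational polynomials $\gamma_\lambda(X)=\sum_a\gamma_{\lambda,a}X^a$, for $\lambda=1,2,4,\dots,\Lambda/2$, and $d(X)=\sum_ad_aX^a$ such that
\begin{equation}\label{eq:poly}
X-1=\sum_\lambda(1-X^\lambda)^k\gamma_\lambda(X)+d(X),
\end{equation}
with $\deg\gamma_\lambda\le k\lambda$, $\|\gamma_\lambda\|_1\le6^k/\lambda$, $\deg d\le k\Lambda$, and $\|d\|_1\le2^k/\Lambda$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:poly}.\end{proof}

Given $S$ and an HE key, define for $\xi=\pm1$ a law $\mathcal M_\xi$ on messages. Each message has a hidden value $\varphi\ge0$.
\begin{itemize}
\item \textbf{Analog message.} With probability $|\gamma_{\lambda,a}|/Z$, choose $(\lambda,a)$ and draw $V$ with mass function
\[
2^{-n}\big(1+\tfrac12\xi\,\mathrm{sgn}(\gamma_{\lambda,a})(-1)^{|V_S|}\big).
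\]
The message is $(a,\lambda V)$, and $\varphi=a+\lambda|V_S|$.
\item \textbf{Digital message.} With probability $\alpha\max(\xi d_a,0)$, the message is an encryption of $a$, and $\varphi=a$.
\item \textbf{Silence.} Otherwise nothing is sent, and $\varphi=0$.
\end{itemize}
The analog probabilities sum to at most $2/3$. Since $d(1)=0$, the digital probabilities sum to $\alpha\|d\|_1/2\le1/(3\Lambda)$ for both values of $\xi$.

For uniform $V$ we have $\E[(-1)^{|V_S|}X^{\lambda|V_S|}]=2^{-k}(1-X^\lambda)^k$. Hence \eqref{eq:poly} gives
\[
\E_{\mathcal M_1}X^\varphi-\E_{\mathcal M_{-1}}X^\varphi=\alpha(X-1).
\]
The two laws of $\varphi$ thus differ only by moving mass $\alpha$ from $0$ to $1$. So there is a law $\nu$, the same for both $\xi$, such that under $\mathcal M_\xi$
\begin{equation}\label{eq:mix}
\varphi\sim\alpha\,\delta_{(1+\xi)/2}+(1-\alpha)\,\nu,
\end{equation}
where $\delta_a$ is the point mass at $a$.

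\subsection{Phase 1: Key Distribution}
The protocol runs $T$ copies. Copy $t$ has its own independent set $S_t$ and HE key, shared by the devices. Independently, each pair $(i,t)$ is marked \emph{active} with probability $\alpha$ and receives a mask $r_{i,t}\sim\nu$. This phase is offline, and the decoder knows all these values.

\subsection{Phase 2: Encryption}
Device $i$ sets $x_{i,t}=x_i$ if it was not active in any copy before $t$, and $x_{i,t}=-1$ otherwise. It sets $\varphi_{i,t}=(1+x_{i,t})/2$ if $(i,t)$ is active, and $\varphi_{i,t}=r_{i,t}$ otherwise. It then draws a message from $\mathcal M_{x_{i,t}}$ conditioned on the value $\varphi_{i,t}$. By \eqref{eq:mix}, this message has law $\mathcal M_{x_{i,t}}$ given the earlier copies.

\subsection{Phase 3: Superposition}
For each copy, a group uses $n+1$ slots for the coordinates of its analog messages, and one further slot for each ciphertext bit. All members of the group transmit together. A device sends zero in the slots that its message does not use.

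\subsection{Phase 4: Recovery}
For each group and copy, the decoder adds the analog slot that carries $a$ to the slots indexed by $S_t$. It rounds each digital slot to an integer, reassembles the sum of the ciphertexts, and decrypts. Adding all the results gives an estimate of $\sum_{i,t}\varphi_{i,t}$. If every device is active at least once, then
\begin{equation}\label{eq:recover}
\sum_{i,t}\varphi_{i,t}-\sum_{(i,t)\text{ inactive}}r_{i,t}=\frac{N(1+\bar x)}2 .
\end{equation}
The decoder solves this for $\bar x$ and clips the result to $[-1,1]$. Reduction modulo $q$ happens only after rounding, so the term of Section~\ref{sec:gap} does not arise.

\subsection{Security of the Protocol}
Appendix~\ref{app:ach} shows that $U$ can be simulated with no knowledge of $x$. As in single-key HE, a server without keys learns nothing and forwards $y$ to the key holders. We make no claim that this protocol resists colluding devices.

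\section{Error Analysis}

Throughout, let $\Gamma=(1+\kappa)(1+B\kappa)L$.

\subsection{Preliminary Results}

Let $g_i=(h_{i,1},\dots,h_{i,B})^\top/\sigma_i$. Then $g_i\sim\mathcal N(\eta_i,I)$, where $\eta_i=(\mu_i/\sigma_i)\mathbf1$. Let $A_i\in\mathbb R^{L\times B}$ have the entry $\sigma_iu_{i,l}$ at position $(l,\beta(l))$ and zeros elsewhere. With $A=[A_1\cdots A_N]$, the channel reads $y=Ag+w$. Define
\begin{equation}\label{eq:PM}
P=A^\top(I+AA^\top)^{-1}A,\qquad M_{ij}=\eta_i^\top P_{ij}\eta_j,
\end{equation}
where the $P_{ij}$ are the $B\times B$ blocks of $P$. We have $0\preceq P\prec I$ and $\tr P\le L$. Columns of $A$ that belong to different fading blocks are orthogonal, and $P=I-(I+A^\top A)^{-1}$. Hence each $P_{ii}$ is diagonal. For every array $U$, the matrix $M=M(U)$ therefore satisfies
\begin{equation}\label{eq:Mbounds}
0\preceq M\preceq B\kappa I,\qquad\tr M\le\kappa L .
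\end{equation}

In this subsection the inputs are i.i.d.\ with mass function $\pi(x_i)=(1+\vartheta x_i)/2$, where $|\vartheta|\le1/2$. Their scores are
\[
s_i=\frac{x_i}{2\pi(x_i)}=\frac{x_i-\vartheta}{1-\vartheta^2}.
\]
We write $x_{-i}$ for all inputs other than $x_i$.

\begin{proposition}[Score decomposition]\label{prop:score}
For every protocol, private or not, there are bounded functions $G_i$ of $(\vartheta,x,\omega,y)$ such that
\begin{gather}
\E[G_i\mid x_{-i},\omega,y]=0,\label{eq:G1}\\
\sum_i\E(s_i-G_i)^2\le C(1+\kappa)L,\label{eq:G2}\\
\E\Big(\sum_i(s_i-G_i)\Big)^2\le2\,\E[s^\top Ms]+C\Gamma.\label{eq:G3}
\end{gather}
\end{proposition}
\begin{proof}See Appendices~\ref{app:local} and~\ref{app:score}.\end{proof}

By \eqref{eq:G1}, $G_i$ is a part of the score that the decoder cannot see, even with all keys. By \eqref{eq:G3}, the rest is large only if $s^\top Ms$ is large. Since $M$ is computed from $U$ without any key, privacy limits this quantity.

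\begin{lemma}[Correlation test]\label{lem:test}
Every $(b,\delta)$-private protocol satisfies
\[
\E[s^\top Ms]\le C\big(\kappa L+B\kappa(1+b+\delta N)\big).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:test}.\end{proof}

\subsection{Optimal Error}

\begin{theorem}[Converse]\label{thm:conv}
There is a universal $c>0$ such that, if $(1+\kappa)L\le cN$, every $(b,\delta)$-private protocol satisfies
\[
D\ge\frac{c}{(1+\kappa)(1+B\kappa)L+B\kappa(b+\delta N)} .
\]
\end{theorem}

\begin{proof}
We may clip $\hat x$ to $[-1,1]$. Put $e=\bar x-\hat x$. Draw $\vartheta$ from a fixed smooth density $f$ on $[-\frac12,\frac12]$ that vanishes at the endpoints and has finite Fisher information, such as $f\propto(1-4\vartheta^2)^2$. Since $\frac{d}{d\vartheta}\E_\vartheta e=\E_\vartheta[e\sum_is_i]$, integration by parts gives
\begin{equation}\label{eq:ibp}
\E\Big[e\Big(\sum_is_i+\frac{f'(\vartheta)}{f(\vartheta)}\Big)\Big]=0 .
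\end{equation}
The variable $e-x_i/N$ is a function of $(x_{-i},\omega,y)$. So \eqref{eq:G1} gives $\E[eG_i]=\E[x_iG_i]/N$. Also $\E[x_is_i]=1$. By Cauchy--Schwarz and \eqref{eq:G2},
\[
\E\Big[e\sum_iG_i\Big]\ge1-\sqrt{C(1+\kappa)L/N}\ge\frac12
\]
when $c$ is small. Subtracting \eqref{eq:ibp} and applying Cauchy--Schwarz again,
\[
\frac14\le\E[e^2]\Big(2\,\E\Big(\sum_i(s_i-G_i)\Big)^2+C\Big).
\]
Finally, use $\E e^2\le D$, \eqref{eq:G3}, and Lemma~\ref{lem:test}.
\end{proof}

Some upper limit on $L$ is necessary, since $N$ channel uses suffice to hear every device separately.

\begin{theorem}[Achievability]\label{thm:ach}
Suppose that $\mu_i^2/\sigma_i^2=\kappa$ for all $i$ and that the blocks have equal length. Non-interactive protocols achieve the following.
\begin{enumerate}
\item[(a)] $D\le2/L$, with $(0,0)$-privacy.
\item[(b)] $D\le3/(B\kappa b)$, with $(b,0)$-privacy, if $\kappa>0$ and $1\le b\le N$.
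\item[(c)] $D\le N^\epsilon/(B\kappa^2L)$, with an encrypted protocol, under Assumption~1. Here $\epsilon>0$ is fixed, $N$ is large, $\kappa\ge1$, and $N^\epsilon\le L\le N/\kappa$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:ach}.\end{proof}

Parts (a) and (b) are elementary. For $\delta\le1/N$, they match Theorem~\ref{thm:conv} up to a constant when $B\kappa$ is bounded, and also when $\kappa\ge1$ and $b\ge\kappa L$. Parts (b) and (c) match it up to $O(N^\epsilon)$ for all $\kappa\ge1$ and $L\ge N^\epsilon$. This is \eqref{eq:law}.

The theorems also determine how well the channel must be known. Take $B=1$ and $L=\lceil N^\epsilon\rceil$ with $\epsilon<1/2$. An encrypted protocol with error $O(1/N)$ needs $\kappa=\Omega(N^{(1-\epsilon)/2})$, and $\kappa=N^{1/2}$ suffices under Assumption~1. The critical uncertainty $\sigma_i/|\mu_i|$ is thus about $N^{-1/4}$. In comparison, adding the ciphertext bits of all $N$ devices by rounding needs uncertainty $O(N^{-1/2})$.

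\subsection{Consequence for Federated Learning}

Let $F(\theta)=\frac12\E(\theta-\xi)^2$, where $\xi\in\{-1,1\}$ has unknown mean $\vartheta\in[-\frac12,\frac12]$. Each of $K$ rounds has fresh fading, and each device draws a fresh sample as its input. Its symbols may depend on this sample, on the keys, and on all earlier received signals. This covers the ZO updates of \cite{ayli}.

\begin{corollary}\label{cor:fl}
Suppose that, for each $\vartheta$, every round is $(b,\delta)$-private when the earlier received signals are included in $\omega$. Then any model $\theta_K$ computed from the keys and the received signals satisfies
\[
\sup_\vartheta\E|F'(\theta_K)|^2\ge\frac{c}{K\big(\Gamma+B\kappa(b+\delta N)\big)} .
\]
\end{corollary}
\begin{proof}
Given the past, the score of the signal received in a round is $\E[\sum_is_i\mid\omega,y]$. By \eqref{eq:G1}, it equals $\E[\sum_i(s_i-G_i)\mid\omega,y]$. By \eqref{eq:G3} and Lemma~\ref{lem:test}, its second moment is at most $C(\Gamma+B\kappa(b+\delta N))$. These scores are martingale differences, so the total Fisher information $\mathcal I$ is at most $K$ times this bound. The van Trees inequality \cite{gill}, with the prior $f$ above, states that $\E(\theta_K-\vartheta)^2\ge1/(\E\mathcal I+\int f'^2/f)$. Finally, $F'(\theta)=\theta-\vartheta$.
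\end{proof}

For one block and fixed $\kappa>0$, encrypted training thus has error $\Omega(1/(KL))$. Sending the samples unencrypted gives $O(1/(KN))$ with $L=1$.

\section{Conclusion}

Without CSI, encryption multiplies the optimal aggregation error by about $N/(\kappa L)$. On a single block with a fixed Rician factor, it removes the whole order-of-magnitude advantage of superposition over polling. With a strong LoS component or many fading blocks, a substantial advantage remains, and the protocol of Section~\ref{sec:protocol} attains it up to $N^\epsilon$.

These results are scaling laws for real Gaussian gains and one scalar per round. We have not optimized the constants, and the bounds do not restrict small networks such as the ten-device experiments of \cite{ayli}. It remains open whether the error $1/(B\kappa^2L)$ can be approached for large $B\kappa$ with information-theoretic secrecy, or with security against colluding devices.

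\appendices

\section{Proof of Lemma~\ref{lem:poly}}\label{app:poly}

We truncate Newton's forward difference series at step $\lambda$:
\[
D_\lambda(X)=\sum_{r=1}^{k-1}\binom{1/\lambda}{r}(X^\lambda-1)^r .
\]
Then $D_1=X-1$. Since $|\binom{1/\lambda}{r}|\le1/\lambda$, the polynomial $d=D_\Lambda$ has the stated degree and norm.

Put $Y=X^\lambda-1$, so that $X^{2\lambda}-1=2Y+Y^2$. As polynomials in $Y$, both $D_\lambda$ and
\[
D_{2\lambda}=\sum_{r=1}^{k-1}\binom{1/(2\lambda)}{r}(2Y+Y^2)^r
\]
agree modulo $Y^k$ with the formal series $(1+Y)^{1/\lambda}-1$. Hence $D_\lambda-D_{2\lambda}=Y^k\gamma_\lambda$, where $-Y^k\gamma_\lambda$ consists of the terms of $D_{2\lambda}$ of degree at least $k$ in $Y$.

In the variable $Y$, the polynomial $\gamma_\lambda$ has degree at most $k-2$ and norm at most $\frac1{2\lambda}\sum_{r<k}3^r\le3^k/\lambda$. Substituting $Y=X^\lambda-1$ multiplies the degree by $\lambda$ and the norm by at most $2^k$. Since $k$ is even, summing over $\lambda$ telescopes to \eqref{eq:poly}.\hfill$\square$

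\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}

\subsection{Parts (a) and (b)}

For (a), the key selects an independent uniform device and a fresh pad bit for each channel use. The selected device sends its padded input by on--off keying. The law of $U$ does not depend on $x$. The gains are nonzero almost surely, so the error probability of energy detection tends to zero as the amplitude grows. The mean of the $L$ sampled inputs has error at most $1/L$, which proves (a).

For (b), let $m=\lceil N/b\rceil\le2N/b$. Each device adds $m-1$ independent uniform signs, known to the decoder, to its input. It sends the result once in every block, scaled by $1/\mu_i$. The decoder averages over the blocks, subtracts the masks, and divides by $N$. Fading contributes error $m/(B\kappa N)\le2/(B\kappa b)$, and a large amplitude makes the rest at most $1/(B\kappa b)$.

Compared with a sum $v$ of $m$ uniform signs, the masked input has likelihood ratio $1+x_iv/m$. Its $\chi^2$-divergence from that law is $1/m$, so its relative entropy is at most $1/m$. Thus $I(x;U\mid\bar x)\le I(x;U)\le N/m\le b$.

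\subsection{Part (c): Error}

Since $k=o(\log n)$, we have $T=N^{o(1)}$ and $\ell=N^{\epsilon/4+o(1)}\le L$. Also $B'\ge B/(2\ell)$, because $B\le L$, and $J\ge L/(2B'\ell)$. Therefore
\begin{equation}\label{eq:params}
J\kappa'^2\ge\frac{B\kappa^2L}{4\ell^2},\qquad J\kappa'\le\kappa L\le N .
\end{equation}
If $\kappa'<\ln^4N$, then $B\kappa^2\le2\ell\kappa'^2\le N^\epsilon/2$, and the protocol of (a) suffices. Otherwise we use the protocol of Section~\ref{sec:protocol}. By \eqref{eq:params}, $\Lambda\le4N\ln^2N/(J\kappa')\le N$, so all plaintexts are polynomially bounded.

\emph{Failures.} Some device is never active with probability at most $Ne^{-\alpha T}\le N^{-3}$. In one group and copy, the number of digital messages is binomial with mean at most $\kappa'/\ln^2N$. By the Chernoff bound, it exceeds $2\kappa'/\ln^2N$ with probability at most $e^{-(\ln^2N)/3}$. Otherwise, given the messages, each digital slot has a centered Gaussian error of variance at most $3/\ln^2N$, including the receiver noise. Its rounding then fails with probability at most $2e^{-(\ln^2N)/24}$. There are at most $N$ slots. So, with probability $1-O(N^{-3})$, \eqref{eq:recover} holds and all digital sums are recovered exactly.

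\emph{Analog error.} Let $\tilde\varphi_{i,t}$ equal $\varphi_{i,t}$ for an analog message and zero otherwise. At scale $\lambda$ we have $\varphi\le2k\lambda$, so
\[
\E\tilde\varphi_{i,t}^2\le\sum_\lambda\frac{6^k}{\lambda Z}(2k\lambda)^2\le2k^2\Lambda .
\]
The analog symbols of device $i$ that the decoder adds are nonnegative, and their sum is $\sum_t\tilde\varphi_{i,t}$. Given the messages, their total fading error is centered. Its variance is at most $(\sum_t\tilde\varphi_{i,t})^2/\kappa'$, whatever the correlation between slots. These errors are independent across devices. Taking the receiver noise small enough,
\begin{align*}
D&\le\frac4{N^2}\cdot\frac{2NT^2k^2\Lambda}{\kappa'}+O(N^{-3})\\
&\le\frac{32T^2k^2\ln^2N}{J\kappa'^2}+O(N^{-3})\le\frac{N^{\epsilon/2+o(1)}}{B\kappa^2L}.
\end{align*}
The last step uses \eqref{eq:params} and $B\kappa^2L\le(\kappa L)^2\le N^2$.

\subsection{Part (c): Security}

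Under $\mathcal M_\xi$, the joint law of the message type and, for analog messages, of $(\lambda,a)$ does not depend on $\xi$. The simulator draws these from that law. It then uses a uniform $V$ in each analog message and an encryption of zero in each digital message.

Replace the real copies by simulated ones in the order $t=T,\dots,1$. At step $t$, the later copies are already simulated. A reduction generates the earlier copies with keys of its own, and so it knows every $x_{i,t}$. Given the earlier copies, $S_t$, and the HE key, the messages of copy $t$ are independent with laws $\mathcal M_{x_{i,t}}$. The activity marks and masks of copy $t$ are not needed to produce them.

Each analog vector is obtained from a sparse parity sample by flipping $V_n$ when $x_{i,t}\gamma_{\lambda,a}<0$. By Assumption~1, these vectors can be replaced by uniform ones. The ciphertexts can then be replaced by encryptions of zero. All sampling uses tables of polynomial size, and $N$ is polynomial in $n$. The total advantage over the $2T$ replacements is negligible.\hfill$\square$

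\section{Muting One or Two Devices}\label{app:local}

In this appendix and the next, all $O(\cdot)$ constants are universal.

\subsection{Likelihoods}

Once $(\omega,y)$ is fixed, $A_i$ is a function of $x_i$ alone. Let $\psi$ be the standard Gaussian density on $\mathbb R^L$. Row $l$ of $A$ depends only on earlier outputs. Hence the density of $y$ given $(x,\omega,g)$ is $\psi(y-Ag)$, even for an interactive protocol.

For a set $H$ of devices, define
\[
p_H=\E_g\,\psi\Big(y-\sum_{i\notin H}A_ig_i\Big),\quad p=p_\emptyset,\quad W_H=\frac{p_H}{p},
\]
where $\E_g$ integrates over the prior of $g$ with $y$ fixed. Then $p$ is the density of $y$ given $(x,\omega)$. Likewise, $p_H$ is the density of $y$ when the devices in $H$ are muted. It integrates to one and does not depend on their inputs.

Given $(x,\omega,y)$, the law of $g$ is $\mathcal N(\eta+m,I-P)$, where
\[
m=A^\top(I+AA^\top)^{-1}(y-A\eta).
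\]
The laws of total expectation and total covariance give
\begin{equation}\label{eq:moments}
\E m=0,\qquad\E[mm^\top]=\E P .
\end{equation}
By Bayes' rule, $W_H$ is the ratio of the posterior density of $g_H$ at zero to its prior density there (the Savage--Dickey ratio). Thus
\begin{multline}\label{eq:W}
2\ln W_H=\|\eta_H\|^2-\ln\det(I-P_{HH})\\
-(\eta_H+m_H)^\top(I-P_{HH})^{-1}(\eta_H+m_H).
\end{multline}

Let $R$ be block diagonal with blocks $R_i=(I+\eta_i\eta_i^\top)^{1/2}$. Then $R_i\succeq I$ and $\|R_i^{-1}\eta_i\|\le1$. Define
\begin{gather*}
Q=RPR,\qquad\tau_{ij}=\|Q_{ij}\|_F,\\
\rho_i=\big(\tr Q_{ii}+\|R_im_i\|^2\big)^{1/2},\\
v_i=R_i^{-1}(I-P_{ii})^{-1}(\eta_i+m_i).
\end{gather*}
The number $\rho_i$ measures how much has been learned about the gains of device $i$. Note that $|\eta_i^\top m_i|\le\rho_i$. Since $Q\succeq0$,
\[
\tau_{ij}^2\le\tr Q_{ii}\,\tr Q_{jj}\le\rho_i^2\rho_j^2 .
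\]
Also $\|Q\|\le1+B\kappa$ and $\tr Q=\tr P+\tr M\le(1+\kappa)L$. Together with \eqref{eq:moments}, this gives
\begin{equation}\label{eq:budget}
\sum_i\E\rho_i^2\le2(1+\kappa)L,\qquad\sum_{i,j}\tau_{ij}^2\le\|Q\|\tr Q\le\Gamma .
\end{equation}
A superscript $(j)$ marks a quantity computed at the same $y$ with $A_j$ replaced by zero. Such a quantity does not depend on $x_j$.

\subsection{Local Estimates}

\begin{lemma}\label{lem:local}
Fix $(x,\omega,y)$ and $i\ne j$.
\begin{enumerate}
\item[(a)] If $\rho_j\le\frac16$, then $\|v_j\|\le\frac65$, $\|v_j-R_j^{-1}\eta_j\|\le\frac65\rho_j$, and $\ln W_j=-\eta_j^\top m_j+O(\rho_j^2)$.
\item[(b)] If $\rho_j\le\frac16$, then $|\rho_i^{(j)}-\rho_i|\le2\tau_{ij}\le\rho_i/3$.
\item[(c)] If $\rho_i^{(j)},\rho_j^{(i)}\le\frac1{12}$, then $\rho_i,\rho_j\le\frac16$.
\item[(d)] If $\rho_i,\rho_j\le\frac16$, then $W_{ij}\le C$ and
\[
1-\frac{W_{ij}}{W_iW_j}=v_i^\top Q_{ij}v_j+O(\tau_{ij}^2).
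\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The definition of $v_j$ can be rewritten as
\begin{equation}\label{eq:v}
v_j=R_j^{-1}\eta_j+R_j^{-1}m_j+R_j^{-2}Q_{jj}v_j .
\end{equation}
So $\|v_j\|\le(1+\rho_j)/(1-\rho_j^2)\le\frac65$. The last two terms of \eqref{eq:v} then have total norm at most $\rho_j+\frac65\rho_j^2\le\frac65\rho_j$. For $H=\{j\}$, the quadratic form in \eqref{eq:W} equals
\begin{multline*}
\|\eta_j+m_j\|^2+\big(R_j^{-1}(\eta_j+m_j)\big)^\top Q_{jj}v_j\\
=\|\eta_j\|^2+2\eta_j^\top m_j+O(\rho_j^2).
\end{multline*}
The log-determinant is $O(\tr P_{jj})=O(\rho_j^2)$.

(b) Setting $A_j=0$ has the same effect on the posterior of $g_i$ as conditioning on $g_j=0$. The Gaussian conditioning formulas therefore give, with no smallness assumption,
\begin{align}
R_im_i^{(j)}&=R_im_i+Q_{ij}v_j,\label{eq:cav1}\\
Q_{ii}^{(j)}&=Q_{ii}+R_iP_{ij}(I-P_{jj})^{-1}P_{ji}R_i.\label{eq:cav2}
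\end{align}
Now let $\rho_j\le\frac16$. Then $\|R_im_i\|$ changes by at most $\frac65\tau_{ij}$. Since $\|R_iP_{ij}\|_F\le\tau_{ij}$, the number $(\tr Q_{ii})^{1/2}$ changes by at most $(36/35)^{1/2}\tau_{ij}$. As $\rho_i$ is the Euclidean norm of this pair, it changes by at most $2\tau_{ij}\le2\rho_i\rho_j$.

(c) By \eqref{eq:cav2}, $\tr Q_{ii}$, $\tr Q_{jj}$, and hence $\tau_{ij}$ are at most $1/144$. Let $t=\max(\|R_im_i\|,\|R_jm_j\|)$. By \eqref{eq:v}, both $\|v_i\|$ and $\|v_j\|$ are at most $\frac{144}{143}(1+t)$. Then \eqref{eq:cav1} gives $t\le\frac1{12}+\frac{1+t}{143}$, so $t<\frac1{10}$. Hence $\rho_i^2,\rho_j^2\le\frac1{144}+\frac1{100}<\frac1{36}$.

(d) For $H=\{i,j\}$, write $I-P_{HH}=\Sigma-E$, where $\Sigma$ is the block-diagonal part. The matrix $\Sigma^{-1/2}E\Sigma^{-1/2}$ has trace zero and Frobenius norm at most $\frac32\tau_{ij}\le\frac1{24}$. So $\ln\det(\Sigma-E)=\ln\det\Sigma+O(\tau_{ij}^2)$. Next,
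\begin{multline*}
(\Sigma-E)^{-1}=\Sigma^{-1}+\Sigma^{-1}E\Sigma^{-1}\\
+\Sigma^{-1}E(\Sigma-E)^{-1}E\Sigma^{-1}.
\end{multline*}
The vector $r=\Sigma^{-1}(\eta_H+m_H)$ equals $(R_iv_i,R_jv_j)$. It satisfies $r^\top Er=2v_i^\top Q_{ij}v_j$ and $\|Er\|=O(\tau_{ij})$. Substituting in \eqref{eq:W},
\[
\ln\frac{W_{ij}}{W_iW_j}=-v_i^\top Q_{ij}v_j+O(\tau_{ij}^2).
\]
The right side is $O(\tau_{ij})$, and $W_i,W_j\le C$ by (a). Exponentiating proves both claims.
\end{proof}

\section{Proof of Proposition~\ref{prop:score}}\label{app:score}

\subsection{Construction}

Let $\chi_i=\max(1-256\rho_i^2,0)$. This is a $32$-Lipschitz function of $\rho_i$ that vanishes for $\rho_i\ge\frac1{16}$. Let $\chi_i'$ be its value when $x_i$ is flipped and $(x_{-i},\omega,y)$ is kept fixed. Put
\[
c_i=\chi_i\chi_i',\qquad G_i=s_ic_iW_i .
\]
By Lemma~\ref{lem:local}(a), $|G_i|\le C$. Neither $c_i$ nor $p_i$ depends on $x_i$. So $\pi(x_i)\,p\,G_i=\frac12x_ic_ip_i$ sums to zero over $x_i$. This proves \eqref{eq:G1}.

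\subsection{Diagonal Terms}

We have
\[
|1-\chi_iW_i|\le C\rho_i,\qquad|1-\chi_iW_i-\eta_i^\top m_i|\le C\rho_i^2 .
\]
For $\rho_i<\frac1{16}$, these follow from Lemma~\ref{lem:local}(a). Otherwise they follow from $\chi_i=0$ and $|\eta_i^\top m_i|\le\rho_i$. Since $\E m_i=0$, the second bound gives $\E[1-\chi_iW_i]\le C\,\E\rho_i^2$. Since $\chi_iW_i\le C$, the first gives
\[
(1-c_iW_i)^2\le C\rho_i^2+CW_i(1-\chi_i').
\]
Weighting by $W_i$ replaces $p$ by $p_i$, which does not depend on $x_i$. Flipping $x_i$ changes $\pi(x_i)$ by a factor of at most $3$. Using $\E W_i=1$, we obtain
\[
\E[W_i(1-\chi_i')]\le3\,\E[W_i(1-\chi_i)]=3\,\E[1-\chi_iW_i].
\]
As $|s_i|\le2$, it follows that $\E(s_i-G_i)^2\le C\,\E\rho_i^2$. With \eqref{eq:budget}, this proves \eqref{eq:G2}.

\subsection{Off-Diagonal Terms}

Let $i\ne j$. We have $\E[s_is_j]=0$, and $\E[s_jG_i]=\E[s_iG_j]=0$ by \eqref{eq:G1}. So $\E[(s_i-G_i)(s_j-G_j)]=\E[G_iG_j]$. Write
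\begin{equation}\label{eq:split}
G_iG_j=G_iG_j\Big(1-\frac{W_{ij}}{W_iW_j}\Big)+s_is_jc_ic_jW_{ij}.
\end{equation}
Put $z_i=G_iv_i$. If $G_iG_j\ne0$, then $\rho_i,\rho_j<\frac1{16}$. So, by Lemma~\ref{lem:local}(d), the first term of \eqref{eq:split} is always $z_i^\top Q_{ij}z_j+O(\tau_{ij}^2)$. For the second term, we claim that
\begin{equation}\label{eq:claim}
\big|\E[s_is_jc_ic_jW_{ij}]\big|\le C\,\E\tau_{ij}^2 .
\end{equation}

Fix $\omega$, $y$, and the other inputs, and regard all quantities as functions of $(x_i,x_j)=(\xi,\zeta)$. Write $\rho_i(\xi,0)$ for $\rho_i^{(j)}$ and $\rho_j(0,\zeta)$ for $\rho_j^{(i)}$. Here $c_i$ depends only on $\zeta$, $c_j$ depends only on $\xi$, and $p_{ij}$ is constant. Hence
\begin{equation}\label{eq:four}
\sum_{\xi,\zeta}\pi(\xi)\pi(\zeta)\,p\,s_is_jc_ic_jW_{ij}=\tfrac14\,p_{ij}\Delta_i\Delta_j,
\end{equation}
where $\Delta_i=c_i(1)-c_i(-1)$ and $\Delta_j=c_j(1)-c_j(-1)$.

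Suppose that \eqref{eq:four} is nonzero. Then $c_i(\zeta_0)>0$ and $c_j(\xi_0)>0$ for some $\xi_0,\zeta_0$. This means that
\[
\rho_i(\pm1,\zeta_0)<\tfrac1{16},\qquad\rho_j(\xi_0,\pm1)<\tfrac1{16}.
\]
We now apply Lemma~\ref{lem:local}(b) repeatedly.
\begin{itemize}
\item At $(\xi_0,\zeta_0)$, it gives $\rho_i(\xi_0,0)\le\frac1{12}$ and $\rho_j(0,\zeta_0)\le\frac1{12}$.
\item At $(-\xi_0,\zeta_0)$, we have $\rho_i<\frac16$, so $\rho_j\le\frac32\rho_j(0,\zeta_0)\le\frac18$. A second application at this point gives $\rho_i(-\xi_0,0)\le\frac1{12}$.
\item By symmetry, $\rho_j(0,-\zeta_0)\le\frac1{12}$.
\end{itemize}
By Lemma~\ref{lem:local}(c), $\rho_i,\rho_j\le\frac16$ at all four points. Part (b) then gives
\[
|\Delta_i|\le32\sum_{\xi,\zeta}|\rho_i(\xi,\zeta)-\rho_i(\xi,0)|\le64\sum_{\xi,\zeta}\tau_{ij}(\xi,\zeta),
\]
and the same bound holds for $\Delta_j$. Part (d) gives $p_{ij}\le Cp(\xi,\zeta)$ at all four points. Since $\pi\ge\frac14$, the absolute value of \eqref{eq:four} is at most $C\sum_{\xi,\zeta}\pi(\xi)\pi(\zeta)\,p\,\tau_{ij}^2$. Integrating over the fixed variables proves \eqref{eq:claim}.

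\subsection{Summing}

We have $z_i^\top Q_{ii}z_i\ge0$. So \eqref{eq:G2}, \eqref{eq:budget}, \eqref{eq:split}, and \eqref{eq:claim} give
\[
\E\Big(\sum_i(s_i-G_i)\Big)^2\le\E[z^\top Qz]+C\Gamma .
\]
Let $\tilde z_i=s_iR_i^{-1}\eta_i$, so that $\tilde z^\top Q\tilde z=s^\top Ms$. We have
\[
z_i-\tilde z_i=G_i(v_i-R_i^{-1}\eta_i)+(G_i-s_i)R_i^{-1}\eta_i .
\]
By Lemma~\ref{lem:local}(a), this vector has norm at most $C\rho_i+|G_i-s_i|$. Thus $\E\|z-\tilde z\|^2\le C(1+\kappa)L$. Finally,
\[
z^\top Qz\le2s^\top Ms+2(1+B\kappa)\|z-\tilde z\|^2,
\]
which proves \eqref{eq:G3}.\hfill$\square$

\section{Proof of Lemma~\ref{lem:test}}\label{app:test}

If $\kappa=0$, then $M=0$, so assume $\kappa>0$. Put $\hat M=M/(B\kappa)$ and $x^\circ=x-\bar x\mathbf1$. By \eqref{eq:Mbounds}, $0\preceq\hat M\preceq I$ and $\tr\hat M\le L/B$. Define
\[
\Psi(x,U)=x^{\circ\top}\hat M(U)\,x^\circ\in[0,N].
\]
We have $(1-\vartheta^2)s=x^\circ+(\bar x-\vartheta)\mathbf1$ and $N\E(\bar x-\vartheta)^2\le1$. Hence
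\begin{equation}\label{eq:t1}
\E[s^\top Ms]\le4B\kappa\big(\E\Psi(x,U)+1\big).
\end{equation}

\emph{The attack.} The test that accepts with probability $\Psi/N$, computed to $N$ binary digits, needs one matrix inversion and is efficient. Privacy therefore gives
\begin{equation}\label{eq:t2}
\E\Psi(x,U)\le\E\Psi(x,U')+\delta N+1 .
\end{equation}

\emph{The simulated array.} Condition on $\bar x$. Then $x$ is uniform among the sign vectors with that mean. We first show that
\begin{equation}\label{eq:subg}
\E\big[e^{\langle t,x^\circ\rangle}\mid\bar x\big]\le e^{\|t\|^2}\qquad(t\in\mathbb R^N).
\end{equation}
If all $t_i\ge0$, then $e^{\langle t,x\rangle}$ is a multilinear polynomial with nonnegative coefficients in the indicators of the events $x_i=1$. Any $r$ of these events hold together with probability at most $((1+\bar x)/2)^r$. So the expectation is at most its value for independent signs of mean $\bar x$. Hoeffding's lemma then bounds the left side of \eqref{eq:subg} by $e^{\|t\|^2/2}$. The case where all $t_i\le0$ is symmetric. For general $t$, split $t$ by sign and apply Cauchy--Schwarz.

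Fix any matrix $\hat M$ with the bounds above, and let $\zeta\sim\mathcal N(0,I)$ be independent of $x$. By \eqref{eq:subg}, still conditionally on $\bar x$,
\begin{align*}
\E\,e^{x^{\circ\top}\hat Mx^\circ/8}&=\E\,e^{\langle\hat M^{1/2}\zeta,\,x^\circ\rangle/2}\le\E\,e^{\zeta^\top\hat M\zeta/4}\\
&=\det(I-\hat M/2)^{-1/2}\le e^{L/(2B)}.
\end{align*}
The Donsker--Varadhan inequality states that $\E_{\mathbb P}\phi\le D_{\mathrm{KL}}(\mathbb P\|\mathbb Q)+\ln\E_{\mathbb Q}e^\phi$. As in \cite{xu}, we apply it to the joint law of $(x,U')$ and the product of its marginals, here conditionally on $\bar x$ and with $\phi=\Psi/8$. Averaging over $\bar x$ gives
\[
\E\Psi(x,U')\le8\,I(x;U'\mid\bar x)+4L/B\le8b+4L/B .
\]
Together with \eqref{eq:t1} and \eqref{eq:t2}, this proves the lemma.\hfill$\square$

\end{document}
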